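# Asynchronous Subspace Bundle Methods in Lagrangian Relaxation without Boundedness and without Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Helmberg proved that their asynchronous subspace bundle methods yield optimal primal and dual solutions along subsequences, provided that the set of dual optimizers is nonempty and bounded and that their dependency graph only grows. We show that no assumption on the dual optimizers is needed and that arcs may be deleted at every descent step.

We then give a variant without dependency graph. Each process evaluates a single subproblem, processes with disjoint constraints run in parallel with arbitrary delays, and the center moves in global steps that require no evaluation. If a dual optimizer exists and the tolerances are summable, the entire sequence of centers converges and every primal accumulation point is optimal. With suitable parameters, accuracy $\delta$ is reached after $O(G^2R^2/\delta^2)$ subproblem evaluations plus a term of order $1/\delta$. Here $G$ is the sum of the diameters of the subproblems' ranges of resource consumption, and $R$ bounds the norm of a dual optimizer. The leading term does not depend on the coupling and is best possible for deterministic methods in high dimension. In the worst case, evaluating all subproblems at each trial point multiplies it by the number of subproblems.

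**Keywords:** bundle methods, asynchronous algorithms, Lagrangian relaxation, oracle complexity

**MSC 2010:** 90C06; 65Y05, 90C25, 90C60

## 1. Introduction

Let $\omega$ objects, indexed by $v\in V$, share $m$ resources, indexed by $j\in M$. Object $v$ has a compact ground set $\Omega_v\subset\mathbb R^{n_v}$ and a profit function $h_v$. The task is

$$(P)\qquad \text{maximize } \sum_{v\in V}h_v(x_v)\quad\text{subject to}\quad Ax=b,\quad x_v\in\Omega_v\ \ (v\in V).$$

For given $v$ and $y\in\mathbb R^M$, an oracle returns the value and a maximizer of

$$f_v(y):=\max_{x_v\in\Omega_v}\big[h_v(x_v)-y^TA_{\bullet,v}x_v\big].$$

We count this as one *evaluation*. Lagrangian relaxation leads to

$$(D)\qquad f^*:=\inf_{y\in\mathbb R^M}f(y),\qquad f(y):=b^Ty+\sum_{v\in V}f_v(y).$$

The corresponding primal problem $(\operatorname{conv}P)$ arises from $(P)$ by replacing $\Omega_v$ by its convex hull and $h_v$ by its concave envelope $\bar h_v$. We write $\bar h:=\sum_v\bar h_v$.

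Fischer and Helmberg [6] solve $(D)$ by asynchronous processes, each running a bundle method on a subset of the multipliers. A dependency graph records which multipliers have to be selected together. Their main result, Theorems 17 and 44 of [6], assumes that $\operatorname{Argmin}f$ is nonempty and bounded. It provides a subsequence of the iterates whose accumulation points solve $(D)$ and $(\operatorname{conv}P)$. They ask whether boundedness can be dropped and whether arcs of the graph may be deleted. We improve their result in three steps.

1. **No boundedness.** For both algorithms of [6], the dual values always tend to $f^*$. If $(\operatorname{conv}P)$ is feasible, a primal subsequence has only optimal accumulation points. This remains true if arbitrary arcs are deleted at descent steps (Theorem 3).

2. **No dependency graph and no subsequences.** A method that insists on decreasing $f$ may be forced to select all multipliers at once (Observation 4). We give a nonmonotone variant in which every process evaluates just one subproblem. If $\operatorname{Argmin}f\ne\emptyset$ and the tolerances are summable, its centers converge and all primal accumulation points are optimal (Theorem 9).

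3. **An optimal leading term for the number of evaluations.** Let $G_v$ bound the diameter of $A_{\bullet,v}\Omega_v$, put $G:=\sum_vG_v$, and let $R$ bound the norm of some dual optimizer. With parameters chosen from these bounds and the sparsity pattern, the variant reaches primal and dual accuracy $\delta\le LR$ after
$$O\Big(\frac{G^2R^2}{\delta^2}+\kappa\,\omega\,\frac{LR}{\delta}\Big)$$
evaluations, whatever the delays (Corollary 12). Here $L\le G$ and $\kappa\le\omega^2$ depend on the overlap of the subproblems. If each subproblem meets sufficiently many constraints, no deterministic method has a smaller leading term, up to a constant factor (Theorem 13).

A process of the variant performs the following steps.

(a) **Subspace selection:** choose a subproblem whose stored information is too inaccurate, and block its constraints.

(b) **Set up the subspace problem:** replace all other subproblems by their aggregates.

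(c) **Solve the subspace problem:** run a bundle method that calls only the chosen oracle.

(d) **Update global data:** store the new aggregate and the last trial point, and release the constraints.

When no subproblem qualifies in (a), the center is moved.

The complexity proof distinguishes two kinds of evaluations. Those that reveal a large model error increase a merit function, and this bounds their number. The others merely confirm the model. A proximal term on the resource consumption makes such a confirmation deteriorate quadratically, rather than linearly, as the multipliers move. Confirmations therefore contribute only a term of lower order.

The variant has a price. Its center steps are global and wait for the running processes, although only $O(LR/\delta)$ of them are needed. Processes run simultaneously only if their constraints are disjoint. We do not treat the deletion of entries from the interaction sets of [6], and we report no computational experiments.

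We next review earlier work. The journal version [7] extends the framework of [6] to general convex functions and keeps the automatic collection of dependencies. Asynchronous level and proximal bundle methods are shown to converge in [8] and [5]. The rates in [2] concern smooth summands and depend on the degree of asynchrony. With a tuned weight, the classical proximal bundle method needs $O(L^2R^2/\delta^2)$ iterations [3, 11], each consisting of $\omega$ evaluations.

For sums of nonsmooth functions put $X:=GR/\delta$. The standard bound for the cyclic incremental subgradient method is $O(\omega X^2)$ evaluations. Random selection reduces this to $O(X^2)$ in expectation; see [12]. For equal $G_v$, Woodworth and Srebro [18] prove the deterministic lower bound $\Omega(\omega X)$. In that case we obtain $O(X^2+\omega X^{5/3})$ for arbitrary coupling. To our knowledge, no deterministic method was known to attain the randomized leading term $X^2$ independently of dimension and coupling. The bound in [4] is logarithmic in $1/\delta$ but grows with the dimensions of the subproblems.

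Several ingredients are known. Our center steps form an inexact proximal method of multipliers [15] with an extragradient correction as in [16]. Step (c) is analyzed as a block Frank–Wolfe method [9], which is applied to Lagrangian relaxation in [17]. Related ways of saving work are lazy oracle calls [1] and the separation of outer from inner complexity [10]. Path length estimates replace boundedness for other methods as well, for example in [14]. The lower bound adapts the resisting oracle of [13].

Section 2 fixes the notation and Section 3 treats the algorithms of [6]. Section 4 presents the variant and proves its convergence. Section 5 counts its evaluations.

## 2. General Setting

As in the proof of [6, Theorem 17], the sets

$$W_v:=\{(h_v(x_v),x_v):x_v\in\Omega_v\}$$

are taken to be compact. This holds if $h_v$ is continuous, in particular if $\Omega_v$ is finite. Put $W:=\prod_vW_v$.

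Let $J_v:=\{j:A_{j,v}\neq0\}$. The function $f_v$ depends only on $y_{J_v}$. Vectors in $\mathbb R^{J_v}$ are extended by zeros where necessary. An *aggregate* $p=(l_v,x_v)\in\operatorname{conv}W_v$ has the consumption $a(p):=A_{J_v,v}x_v$ and defines the minorant

$$\hat f_p(z):=l_v-a(p)^Tz\le f_v(z)\qquad(z\in\mathbb R^{J_v}).$$

An evaluation at $z$ supplies some $p\in W_v$ for which equality holds. For $w=(w_v)\in\operatorname{conv}W$ with primal part $x$ we write

$$l(w):=\sum_vl_v,\qquad g(w):=b-Ax,\qquad \hat f_w(y):=l(w)+g(w)^Ty\le f(y).$$

We call $w$ *optimal* if $g(w)=0$ and $l(w)=f^*$.

**Observation 1** *If $g(w)=0$, then $l(w)\le f^*$. An optimal $w$ exists if and only if $f^*>-\infty$, which holds if and only if $(\operatorname{conv}P)$ is feasible. The primal part of an optimal $w$ solves $(\operatorname{conv}P)$.*

*Proof.* Since $\operatorname{conv}W$ is compact, the minimax theorem gives $f^*=\max\{l(w):w\in\operatorname{conv}W,\ g(w)=0\}$, with value $-\infty$ for the empty set. Moreover, $\bar h_v(x_v)=\max\{l_v:(l_v,x_v)\in\operatorname{conv}W_v\}$. □

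Fix numbers $G_v>0$ with $G_v\ge\operatorname{diam}(A_{\bullet,v}\Omega_v)$. Let $q\ge1$ bound the number of subproblems in any one constraint. Let $\nu\ge1$ bound, for each $v$, the number of $v'$ with $J_v\cap J_{v'}\ne\emptyset$. The choice $q=\nu=\omega$ is always valid. Put

$$G:=\sum_vG_v,\qquad H:=\Big(\sum_vG_v^2\Big)^{1/2},\qquad L:=\min\{G,\sqrt q\,H\},\qquad\kappa:=\nu q.$$

Then $H\le L$. The triangle inequality, and the Cauchy–Schwarz inequality in each row, give

$$\|g(w)-g(w')\|\le L\qquad(w,w'\in\operatorname{conv}W).\tag{2.1}$$

## 3. The Algorithms with Dependency Graph

### 3.1. Convergence Analysis without Boundedness

We consider the Parallel Bundle and the Extended Parallel Bundle algorithm of [6], with termination precision $0$. After $\sigma$ updates of the global data they hold a center $\hat y^\sigma$, where $\hat y^0=0$, and an aggregate $w^\sigma$. For a weight $u>0$, the predicted decrease is

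$$\Delta^\sigma:=f(\hat y^\sigma)-\hat f_{w^\sigma}(\hat y^\sigma)+\tfrac1u\|g(w^\sigma)\|^2 .$$

A process $\pi$ starts at marker $\underline\pi$ on a subspace whose predicted decrease is at least $\tau_1\Delta^{\underline\pi}$. It ends at marker $\overline\pi$, either because its predicted decrease has fallen below $\tau_2$ times the initial value, or because a descent test with parameter $\rho$ succeeds. Here $\tau_1,\tau_2,\rho\in(0,1)$. We call $\pi$ a *descent process* if it writes a new center. A terminating run is continued as a constant sequence.

**Lemma 2 (Fischer and Helmberg)** *Both algorithms keep $w^\sigma\in\operatorname{conv}W$ and have the following properties.*

*(i) The center changes only at the end of a descent process $\pi$. The decrease $d_\pi:=f(\hat y^{\overline\pi})-f(\hat y^{\overline\pi+1})$ satisfies*

$$\rho\tau_1\tau_2\,\Delta^{\underline\pi}\le d_\pi,\qquad \rho u\,\|\hat y^{\overline\pi+1}-\hat y^{\overline\pi}\|^2\le d_\pi .$$

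*(ii) If there are finitely many descent processes, then $\Delta^\sigma\to0$.*

*These statements remain valid if descent processes delete arbitrary arcs when they end.*

*Proof.* Consistency of the global data is [6, Lemmas 7, 8, 31, 32]. By [6, Lemmas 13, 39], $d_\pi$ equals the decrease on the subspace. Let $\Delta'$ be the final predicted decrease of $\pi$. The selection rule and the two stopping tests give $\tau_1\tau_2\Delta^{\underline\pi}\le\Delta'\le d_\pi/\rho$. The step is $-g'/u$ for the local aggregate subgradient $g'$, and $\Delta'\ge\|g'\|^2/u$. This proves (i), and none of it uses the growth of the graph.

Statement (ii) is [6, Lemmas 15, 42]. Their proofs use the growth of the graph only to conclude that it is eventually constant. This is still true here, because no arc is deleted after the last descent process. □

**Theorem 3** *Run either algorithm of [6] with termination precision $0$, possibly deleting arcs at the end of descent processes.*

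*(i) $f(\hat y^\sigma)\to f^*$, also if $f^*$ is not attained or equals $-\infty$. In particular, every accumulation point of $(\hat y^\sigma)$ solves $(D)$.*

*(ii) If $(\operatorname{conv}P)$ is feasible, there is a subsequence along which every accumulation point of $(w^\sigma)$ is optimal.*

*Proof.* The values $f(\hat y^\sigma)$ decrease to some $\phi\ge f^*$. If $\phi=-\infty$ there is nothing to show, so let $\phi$ be finite. We claim that along a subsequence

$$\Delta^\sigma\to0\qquad\text{and}\qquad g(w^\sigma)^T\hat y^\sigma\to0.\tag{3.1}$$

With finitely many descent processes the center is eventually constant, and (3.1) follows from Lemma 2(ii).

Otherwise, number the descent processes $\pi_0,\pi_1,\dots$ in the order in which they *start*. Put $d_k:=d_{\pi_k}$ and $S:=\sum_kd_k=f(0)-\phi$. A descent process that has ended before $\pi_k$ starts is one of $\pi_0,\dots,\pi_{k-1}$. Hence, for $\sigma=\underline\pi_k$ and whatever the delays,

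$$\|\hat y^\sigma\|\le\sum_{i<k}\sqrt{\frac{d_i}{\rho u}}\le\sqrt{\frac{kS}{\rho u}},\qquad \|g(w^\sigma)\|^2\le u\Delta^\sigma\le\frac{u\,d_k}{\rho\tau_1\tau_2}.$$

Thus $|g(w^\sigma)^T\hat y^\sigma|^2\le S\,kd_k/(\rho^2\tau_1\tau_2)$. Summability of $(d_k)$ implies $\liminf_k kd_k=0$, which proves (3.1).

Along this subsequence $g(w^\sigma)\to0$ and $l(w^\sigma)=\hat f_{w^\sigma}(\hat y^\sigma)-g(w^\sigma)^T\hat y^\sigma\to\phi$. Accumulation points $w$ exist by compactness, and each has $g(w)=0$ and $l(w)=\phi$. Observation 1 gives $\phi\le f^*$. So $\phi=f^*$ and $w$ is optimal. □

### 3.2. A Limit of Descent on Subspaces

No deletion rule can keep the subspaces small on all instances.

**Observation 4** *For every $m\ge2$ there is an instance with $q=2$ and a unique dual optimizer $y^*\neq0$ on which every descent step from $y=0$ changes all $m$ multipliers.*

*Proof.* Let $\omega=m$, $b=0$ and $\Omega_v=\{-1,1\}$. For $v<m$ put $h_v=0$ and $A_{\bullet,v}=e_v-e_{v+1}$. Put $h_m(x)=x$ and $A_{\bullet,m}=e_1$. Then

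$$f(y)=|y_1-1|+\sum_{j<m}|y_j-y_{j+1}|,$$

which vanishes only at $(1,\dots,1)$. If some $y_j$ is zero, then $f(y)\ge|y_1-1|+|y_1|\ge1=f(0)$. □

We therefore give up monotonicity of $f$ along the centers.

## 4. An Asynchronous Parallel Framework without Dependency Graph

### 4.1. Global Objects and Data

Choose weights $u\ge\mu>0$ and tolerances $\varepsilon_0\ge\varepsilon_1\ge\dots>0$. Put

$$\beta:=\frac1u+\frac1\mu,\qquad \lambda_v:=\frac12\Big(\frac{G_v}{G}+\frac1\omega\Big),$$

so that $1/\mu\le\beta\le2/\mu$ and $\sum_v\lambda_v=1$. The global data consist of a round counter $k$, a center $\hat y$, and for each $v\in V$

- an aggregate $w_v\in\operatorname{conv}W_v$, with consumption $a_v:=a(w_v)$,
- a reference consumption $s_v\in\mathbb R^{J_v}$,
- a trial point $z_v\in\mathbb R^{J_v}$ and the value $f_v(z_v)$.

With $g:=g(w)$, these determine the following quantities without any evaluation:

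$$\bar y:=\hat y-\tfrac1ug,\qquad \zeta_v:=\bar y_{J_v}+\tfrac1\mu(a_v-s_v),\qquad e_v:=f_v(z_v)-\hat f_{w_v}(z_v)\ge0,$$

$$\Delta_v:=e_v+\tfrac\mu2\|z_v-\zeta_v\|^2,\tag{4.1}$$

$$\Psi:=\hat f_w(\hat y)-\tfrac1{2u}\|g\|^2-\tfrac1{2\mu}\sum_v\|a_v-s_v\|^2\ \le\ f(\hat y).\tag{4.2}$$

The point $\zeta_v$ is where subproblem $v$ should be evaluated next, and $\Delta_v$ measures the quality of its stored information. The merit function $\Psi$ is used only in the analysis.

### 4.2. The Subspace Problem Associated with Process $\pi$

A process $\pi$ for subproblem $v$ reads $p_0:=w_v$ and $\zeta^0:=\zeta_v$. Its subspace problem is

$$\min_{z\in\mathbb R^{J_v}}\ f_v(z)+a(p_0)^Tz+\tfrac1{2\beta}\|z-\zeta^0\|^2 .$$

If $f_v$ is replaced by $\hat f_p$ with $p\in\operatorname{conv}W_v$, the minimizer and, up to a constant, the optimal value are

$$\zeta(p):=\zeta^0+\beta\big(a(p)-a(p_0)\big),\qquad \psi(p):=\hat f_p(\zeta^0)-\hat f_{p_0}(\zeta^0)-\tfrac\beta2\|a(p)-a(p_0)\|^2 .$$

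Expanding the square gives, for $p,p'\in\operatorname{conv}W_v$ and $\alpha\in[0,1]$,

$$\psi\big(p+\alpha(p'-p)\big)-\psi(p)=\alpha\big[\hat f_{p'}(\zeta(p))-\hat f_p(\zeta(p))\big]-\tfrac{\alpha^2\beta}2\|a(p')-a(p)\|^2.\tag{4.3}$$

**Observation 5** *Suppose $w_v=p_0$ and $\zeta_v=\zeta^0$. If $w_v$ is replaced by $p$, then $\bar y$ changes by $(a(p)-a(p_0))/u$, the point $\zeta_v$ becomes $\zeta(p)$, and $\Psi$ changes by $\psi(p)$.*

*Proof.* The vector $g$ changes by $a(p_0)-a(p)$, which gives the first two claims. As a function of $(l_v,a_v)$, the quadratic $\Psi$ has gradient $(1,-\zeta_v)$. Its second order part is $-\frac\beta2\|a_v\|^2$. □

### 4.3. The Parallel Bundle Algorithm

Steps 2(a), 2(d) and 3 have exclusive access to the global data.

**Algorithm** *Parallel Bundle without Dependency Graph*

1. **Initialization.** Set $k\leftarrow0$ and $\hat y\leftarrow0$. Evaluate every $f_v$ at $0$ and store the answer as $w_v$. Set $s_v\leftarrow a_v$ and $z_v\leftarrow0$.

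2. Any number of processes may execute the following steps.

   (a) **Subspace selection.** Choose any $v$ with $\Delta_v>\lambda_v\varepsilon_k$ such that no constraint in $J_v$ is blocked. Block $J_v$ and read $p_0$ and $\zeta^0$.

   (b) **Set up the subspace problem** of Section 4.2 and put $i\leftarrow0$.

   (c) **Solve the subspace problem.** Evaluate $f_v$ at $\zeta(p_i)$ and let $\hat p_i$ be the answer. If
   $$f_v(\zeta(p_i))-\hat f_{p_i}(\zeta(p_i))\le\tfrac12\lambda_v\varepsilon_k,\tag{Stop}$$
   go to (d). Otherwise let $p_{i+1}$ maximize $\psi$ over the convex hull of a finite subset of $\operatorname{conv}W_v$ that contains $p_0$, $p_i$ and $\hat p_i$. Increase $i$ and repeat (c).

   (d) **Update global data.** Set $w_v\leftarrow p_i$ and $z_v\leftarrow\zeta(p_i)$, store $f_v(z_v)$, and release $J_v$.

3. **Center step.** Whenever $\Delta_v\le\lambda_v\varepsilon_k$ for all $v$, set simultaneously
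$$s_v\leftarrow s_v+\mu(z_v-\bar y_{J_v})\quad(v\in V),\qquad \hat y\leftarrow\bar y,\qquad k\leftarrow k+1.$$

A bundle of three elements suffices in (c). If $J_v=\emptyset$, then $\Delta_v=0$ and $v$ is never selected.

About the schedule we assume only that every step takes finite time and that the algorithm does not stay idle. The latter means that if no process is running, then eventually a process starts or a center step is made.

### 4.4. Consistency of the Updating Scheme

**Lemma 6** *Consider a process for $v$ that starts in round $k$. It ends in round $k$ after finitely many evaluations. Let $\gamma$ be the increase of $\Psi$ and $c$ the change of $a_v$ caused by its update. Then*

*(i) $\gamma\ge\frac\beta2\|c\|^2$;*

*(ii) the process makes at most $1+\gamma\big(\frac{64G^2}{\mu\varepsilon_k^2}+\frac{8\omega}{\varepsilon_k}\big)$ evaluations;*

*(iii) immediately after the update, $z_v=\zeta_v$ and $e_v\le\frac12\lambda_v\varepsilon_k$.*

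*Proof.* While the process runs, other processes change $g$ only outside $J_v$. So $\zeta_v$ and $\Delta_v$ stay fixed, and no center step can occur. Observation 5 therefore applies to the update.

Suppose (Stop) fails at $p_i$, with left hand side $e>\frac12\lambda_v\varepsilon_k$. Apply (4.3) with $p=p_i$, $p'=\hat p_i$ and $\alpha=\min\{1,e/(\beta G_v^2)\}$. Using $\lambda_v\ge1/(2\omega)$, $\lambda_v\ge G_v/(2G)$ and $\beta\le2/\mu$, we obtain

$$\psi(p_{i+1})-\psi(p_i)\ge\min\Big\{\frac e2,\frac{e^2}{2\beta G_v^2}\Big\}\ge\min\Big\{\frac{\varepsilon_k}{8\omega},\frac{\mu\varepsilon_k^2}{64G^2}\Big\}.$$

As $\psi$ is bounded above, the process stops at some $p_i$. Since $\psi(p_0)=0$ and $\gamma=\psi(p_i)$, statement (ii) follows.

Statement (i) is trivial if $i=0$. Otherwise $p_i$ maximizes $\psi$ over a convex set containing $p_0$. The bracket in (4.3) is then nonpositive for $p=p_i$ and $p'=p_0$, and $\alpha=1$ gives (i). Finally, (iii) follows from Observation 5 and (Stop). □

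Within a round $\Psi$ does not decrease, and it is bounded above by (4.2). Let $\gamma_k<\infty$ be its total increase during round $k$. The next lemma also accounts for the evaluations that only confirm the model.

**Lemma 7** *Every round ends. Round $k$ contains at most $2\omega+\gamma_k\,C(\varepsilon_k)$ evaluations, where*

$$C(\varepsilon):=\frac{64G^2}{\mu\varepsilon^2}+\Big(8+\frac{4\kappa\mu^2}{u^2}\Big)\frac\omega\varepsilon .$$

*Proof.* Consider a finite initial part of round $k$ in which $n$ processes start. At least $n-\omega$ of them select a subproblem $v$ that has already been updated in this round.

Between that update and the new selection, $w_v$, $s_v$, $z_v$ and $e_v$ do not change. By Lemma 6(iii), $\zeta_v-z_v$ equals the displacement of $\bar y_{J_v}$ during this period. The selection rule and (4.1) show that this displacement is longer than

$$\sqrt{\lambda_v\varepsilon_k/\mu}\ \ge\ \theta:=\sqrt{\varepsilon_k/(2\omega\mu)} .$$

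An update that changes a consumption by $c$ moves $\bar y$ by $c/u$. At most $\nu$ of the vectors $c_{J_v}$ are nonzero, and $\sum_v\|c_{J_v}\|^2\le q\|c\|^2$. Hence $\sum_v\|c_{J_v}\|\le\sqrt\kappa\,\|c\|$.

For each $v$ the periods considered are disjoint. Summing over the at most $n$ updates, and using the Cauchy–Schwarz inequality and Lemma 6(i), we get

$$(n-\omega)\,\theta\le\frac{\sqrt\kappa}u\sum_{\text{updates}}\|c\|\le\frac{\sqrt\kappa}u\sqrt{\frac{2n\gamma_k}\beta}.$$

Since $\beta\ge1/\mu$, this gives

$$n\le\omega+\sqrt{nQ}\le\omega+\frac n2+\frac Q2,\qquad Q:=\frac{4\kappa\omega\mu^2\gamma_k}{u^2\varepsilon_k}.$$

Thus $n\le2\omega+Q$. Only finitely many processes start, and each of them ends, so a center step follows. Summing Lemma 6(ii) over these processes gives the bound. □

### 4.5. Convergence Analysis

Let $y^k$ and $s_v^k$ be the center and the reference consumptions during round $k$. Let $w^k$ be the aggregate at its end, and put $a_v^k:=a(w_v^k)$ and $g^k:=g(w^k)$. Denote by $\Psi_k^-$ and $\Psi_k^+$ the values of $\Psi$ at the beginning and the end of round $k$. Define

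$$r_k:=\frac1{2u}\|g^k\|^2+\frac1{2\mu}\sum_v\|a_v^k-s_v^k\|^2,$$

$$D_k(y,w):=\frac u2\|y^k-y\|^2+\frac1{2\mu}\sum_v\|s_v^k-a(w_v)\|^2 .$$

**Lemma 8** *For all $k$, all $y\in\mathbb R^M$ and all $w\in\operatorname{conv}W$,*

$$\frac1{2\mu}\sum_v\|s_v^{k+1}-a_v^k\|^2\le\varepsilon_k,\tag{4.4}$$

$$\hat f_w(y^{k+1})-\hat f_{w^k}(y)+r_k\le\varepsilon_k+D_k(y,w)-D_{k+1}(y,w),\tag{4.5}$$

$$\Psi_k^+-\Psi_{k+1}^-\le2r_k+\varepsilon_k .\tag{4.6}$$

*Proof.* At the center step we have $y^{k+1}=\bar y$ and $s_v^{k+1}-a_v^k=\mu(z_v-\zeta_v)$. Consequently

$$e_v+\frac1{2\mu}\|s_v^{k+1}-a_v^k\|^2=\Delta_v\le\lambda_v\varepsilon_k .$$

Summation gives (4.4).

Next, $\hat f_{w_v}(z_v)\le f_v(z_v)=\hat f_{w_v^k}(z_v)+e_v$ and $z_v-\bar y_{J_v}=(s_v^{k+1}-s_v^k)/\mu$. With $a:=a(w_v)$ this yields

$$\begin{aligned}\hat f_{w_v}(\bar y_{J_v})-\hat f_{w_v^k}(\bar y_{J_v})&\le e_v+\tfrac1\mu(a-a_v^k)^T(s_v^{k+1}-s_v^k)\\&=\Delta_v+\tfrac1{2\mu}\big(\|s_v^k-a\|^2-\|s_v^{k+1}-a\|^2-\|a_v^k-s_v^k\|^2\big).\end{aligned}$$

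Because $g^k=u(y^k-y^{k+1})$, we also have

$$\hat f_{w^k}(y^{k+1})-\hat f_{w^k}(y)=\tfrac u2\|y^k-y\|^2-\tfrac u2\|y^{k+1}-y\|^2-\tfrac1{2u}\|g^k\|^2 .$$

Adding this to the sum of the previous inequalities proves (4.5).

Finally, moving the center lowers $\Psi$ by $\|g^k\|^2/u\le2r_k$. Changing the $s_v$ lowers it by at most the left hand side of (4.4). This proves (4.6). □

For $K\ge1$ put

$$\tilde y^K:=\frac1K\sum_{k=1}^Ky^k,\qquad\tilde w^K:=\frac1K\sum_{k<K}w^k,\qquad E_K:=\sum_{k<K}\varepsilon_k .$$

The initialization ensures $D_0(y,w)\le\frac u2\|y\|^2+\frac{H^2}{2\mu}$. Sum (4.5) over $k<K$, choosing $w$ with $\hat f_w(\tilde y^K)=f(\tilde y^K)$. This gives

$$f(\tilde y^K)\le\hat f_{\tilde w^K}(y)+\frac1K\Big(\frac u2\|y\|^2+\frac{H^2}{2\mu}+E_K\Big)\qquad(y\in\mathbb R^M).\tag{4.7}$$

If $y^*\in\operatorname{Argmin}f$ and $w^*$ is optimal, then $\hat f_{w^*}(y^{k+1})=f^*\ge\hat f_{w^k}(y^*)$. Hence (4.5) implies

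$$D_{k+1}(y^*,w^*)+r_k\le D_k(y^*,w^*)+\varepsilon_k .\tag{4.8}$$

As before, a superscript $\sigma$ refers to the global data after $\sigma$ updates.

**Theorem 9** *Let $\sum_k\varepsilon_k<\infty$. For every schedule the following hold.*

*(i) $f(\tilde y^K)\to f^*$. If $(\operatorname{conv}P)$ is feasible, every accumulation point of $(\tilde w^K)$ is optimal.*

*(ii) If $\operatorname{Argmin}f\ne\emptyset$, bounded or not, the entire sequence $(\hat y^\sigma)$ converges to a solution of $(D)$. Every accumulation point of the entire sequence $(w^\sigma)$ is optimal, and the consumption $a_v^\sigma$ of each object converges.*

*Proof.* (i) By (4.7), $\limsup_Kf(\tilde y^K)\le f(y)$ for every $y$, which is the first claim. If $f^*$ is finite, (4.7) also shows that each accumulation point $w$ satisfies $f^*\le l(w)+g(w)^Ty$ for all $y$. So $g(w)=0$ and $l(w)\ge f^*$, and $w$ is optimal by Observation 1.

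(ii) An optimal $w^*$ exists by Observation 1. By (4.8), $D_k(y^*,w^*)$ converges for every optimal pair, $(y^k,s^k)$ is bounded, and $r_k\to0$. With (4.4) it follows that $y^{k+1}-y^k\to0$ and $s^{k+1}-s^k\to0$. So the right hand side of (4.5) tends to zero for fixed $(y,w)$.

Let $(y^\infty,w^\infty)$ be any accumulation point of $(y^k,w^k)$. Then $g(w^\infty)=0$, and (4.5) gives $\hat f_w(y^\infty)\le l(w^\infty)$ for all $w$. Thus $f(y^\infty)\le l(w^\infty)\le f^*$, so the pair is optimal.

Since $r_k\to0$, the convergent sequence $D_k(y^\infty,w^\infty)$ has a subsequence tending to zero. Therefore $y^k\to y^\infty$ and $s_v^k\to a(w_v^\infty)$. As the accumulation point was arbitrary, we also have $l(w^k)\to f^*$.

It remains to treat the aggregates within the rounds. We have $\Psi_k^+=\hat f_{w^k}(y^k)-r_k\to f^*$. By (4.6) and monotonicity within a round, $\liminf_\sigma\Psi^\sigma\ge f^*$. On the other hand,

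$$\Psi^\sigma+\tfrac1{2u}\|g(w^\sigma)\|^2+\tfrac1{2\mu}\sum_v\|a_v^\sigma-s_v^\sigma\|^2=\hat f_{w^\sigma}(\hat y^\sigma)\le f(\hat y^\sigma)\to f^*.$$

Hence $g(w^\sigma)\to0$, $a_v^\sigma\to a(w_v^\infty)$ and $l(w^\sigma)\to f^*$. □

## 5. The Number of Subproblem Evaluations

### 5.1. Upper Bound

In this subsection $y^*\in\operatorname{Argmin}f$, and $R>0$ satisfies $R\ge\|y^*\|$. The tolerances need not be summable. Put

$$B_K:=\frac u2R^2+\frac{H^2}{2\mu}+E_K .$$

Summing (4.8) gives

$$\sum_{k<K}r_k\le B_K,\qquad\frac u2\|y^k-y^*\|^2\le B_K\quad(k\le K).\tag{5.1}$$

**Lemma 10** *$\sum_{k<K}\gamma_k\le4B_K+L^2/(2u)$.*

*Proof.* Initially $\Psi_0^-=f(0)-\|g\|^2/(2u)$. Comparing with an optimal $w^*$ in (2.1) gives $\|g\|\le L$, so $\Psi_0^-\ge f^*-L^2/(2u)$. For $k=K-1$, (5.1) yields

$$\Psi_k^+\le\hat f_{w^k}(y^*)+(g^k)^T(y^k-y^*)-\tfrac1{2u}\|g^k\|^2\le f^*+\tfrac u2\|y^k-y^*\|^2\le f^*+B_K .$$

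Together with (4.6) and (5.1),

$$\sum_{k<K}\gamma_k=\Psi_{K-1}^+-\Psi_0^-+\sum_{k<K-1}\big(\Psi_k^+-\Psi_{k+1}^-\big)\le B_K+\frac{L^2}{2u}+2B_K+E_K .$$

Since $E_K\le B_K$, the claim follows. □

**Theorem 11** *Let $\tilde x^K$ be the primal part of $\tilde w^K$. For every schedule,*

$$f(\tilde y^K)-f^*\le\frac{B_K}K,\qquad f^*-\bar h(\tilde x^K)\le\frac{B_K}K,\qquad\|b-A\tilde x^K\|\le\frac{\sqrt{8uB_K}}K .$$

*The initialization and the first $K$ rounds together require at most*

$$(2K+1)\,\omega+\Big(4B_K+\frac{L^2}{2u}\Big)\,C(\varepsilon_{K-1})$$

*evaluations.*

*Proof.* The first inequality is (4.7) with $y=y^*$. The second is (4.7) with $y=0$, because $l(\tilde w^K)\le\bar h(\tilde x^K)$.

For the third, note that $b-A\tilde x^K=\frac1K\sum_{k<K}g^k=-uy^K/K$. By (5.1), $\|y^K\|\le R+\sqrt{2B_K/u}\le2\sqrt{2B_K/u}$.

The count follows from Lemmas 7 and 10, since $C(\varepsilon_k)\le C(\varepsilon_{K-1})$ for $k<K$. □

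**Corollary 12** *Let $0<\delta\le LR$ and $1\le t\le L^2/H^2$. Put $X:=GR/\delta$ and $Y:=LR/\delta$. Choose*

$$u=L/R,\qquad\mu=u/t,\qquad K=\lceil2Y\rceil,\qquad\varepsilon_k=\delta/2\quad(k<K).$$

*Then $f(\tilde y^K)-f^*\le\delta$, $\ f^*-\bar h(\tilde x^K)\le\delta$ and $\|b-A\tilde x^K\|\le2\delta/R$. The number of evaluations is at most*

$$3200\,tX^2+\big(207+100\kappa/t^2\big)\,\omega Y.\tag{5.2}$$

*For $t=1$ this is $O(X^2+\kappa\omega Y)$. If all $G_v$ are equal, a suitable choice of parameters gives $O(X^2+\omega X^{5/3})$ for arbitrary coupling.*

*Proof.* We have $\frac u2R^2+\frac{H^2}{2\mu}\le LR\le K\delta/2$ and $K\le3Y$. Hence $B_K\le K\delta\le3LR$, and the three error bounds follow from Theorem 11. Moreover, $2K+1\le7Y$, $\ 4B_K+L^2/(2u)\le\frac{25}2LR$, and

$$C(\delta/2)=\frac{256\,tG^2R}{L\delta^2}+\Big(16+\frac{8\kappa}{t^2}\Big)\frac\omega\delta .$$

This proves (5.2).

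For equal $G_v$ take $q=\nu=\omega$. Then $L=G$, $Y=X$, $\kappa=\omega^2$ and $L^2/H^2=\omega$. The choice $t=\max\{1,\omega X^{-1/3}\}$ is admissible. It gives $tX^2\le X^2+\omega X^{5/3}$ and $\kappa\omega X/t^2\le\omega X^{5/3}$. □

If the run is continued with $\varepsilon_k=\frac\delta2(K/k)^2$ for $k\ge K$, Theorem 9 applies to the same run.

### 5.2. Lower Bound

A method is given $A$, $b$, $R$ and the $G_v$. It learns about $\Omega_v$ and $h_v$ only through evaluations, and the oracle may return any maximizer.

**Theorem 13** *Let $G_v,R,\delta>0$ and $X=GR/\delta$, and let $n<X^2/2$ be a positive integer. In each of the following cases there is an instance with the given sets $J_v$, the bounds $G_v$ and a dual optimizer of norm at most $R$, on which the output $y$ of the method has $f(y)-f^*>\delta$.*

*(i) The sets $J_v$ are arbitrary with $|J_v|\ge n$. The method is deterministic and makes at most $n-\omega$ evaluations.*

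*(ii) $J_v=M$ for all $v$, and $m\ge n$. The method is deterministic, evaluates all subproblems at each trial point, and makes at most $\omega(n-1)$ evaluations.*

*Proof.* Put $c_v:=G_v/\sqrt2$, $r:=R/\sqrt n$ and $b:=0$. Let $A_{\bullet,v}$ be $c_v$ times the embedding of $\mathbb R^{J_v}$ into $\mathbb R^M$. For sets $I_v\subseteq J_v$ and signs $\xi_j$, to be determined, let

$$\Omega_v:=\{0\}\cup\{-\xi_je_j:j\in I_v\},$$

with $h_v(0):=-c_vr$ and $h_v:=0$ elsewhere. The diameter bounds hold, and

$$f_v(y)=c_v\max\Big\{-r,\ \max_{j\in I_v}\xi_jy_j\Big\}.$$

(i) Start with empty sets $I_v$. When $f_v$ is evaluated at $y$, choose among the coordinates of $J_v$ without a sign one with the largest $|y_j|$. Add it to $I_v$ and choose $\xi_j$ with $\xi_jy_j=|y_j|$. Return a maximizer among the present elements of $\Omega_v$. A coordinate added later contributes at most $c_v|y_j|$ at this point, so the answer stays correct.

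Treat the output as one further evaluation of each subproblem. Then $f\ge0$ at the output. At most $n$ coordinates receive a sign, so a free coordinate is always available.

Set $y_j^*:=-r\xi_j$ on these coordinates and $y_j^*:=0$ elsewhere. Then $\|y^*\|\le R$ and

$$f^*=f(y^*)=-\frac{GR}{\sqrt{2n}}<-\delta .$$

(ii) Use one common set $I_v=I$, and add one coordinate for each trial point and one for the output. The rest of the argument is unchanged. □

For fixed $\omega$, $\kappa$, $R$ and $G_v$ and all sufficiently small $\delta$, Corollary 12 and Theorem 13(i) show that the deterministic worst case complexity, with an unrestricted number of constraints, is $\Theta(G^2R^2/\delta^2)$ evaluations. By Theorem 13(ii), the classical bundle method needs $\Omega(\omega G^2R^2/\delta^2)$ evaluations on some fully coupled instances. The same holds for any deterministic implementation of the first algorithm of [6], because under full coupling each of its processes evaluates all subproblems.

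## References

[1] G. Braun, S. Pokutta, and D. Zink. "Lazifying conditional gradient algorithms". In: *ICML* (2017).

[2] D. Cederberg, X. Wu, S. Boyd, and M. Johansson. "An asynchronous bundle method for distributed learning problems". In: *ICLR* (2025).

[3] M. Díaz and B. Grimmer. "Optimal convergence rates for the proximal bundle method". In: *SIAM J. Optim.* 33 (2023), pp. 424–454.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity". In: *NeurIPS* (2022).

[5] F. Fischer. "An asynchronous proximal bundle method". In: *Math. Program.* 209 (2025), pp. 825–857.

[6] F. Fischer and C. Helmberg. *A Parallel Bundle Method for Asynchronous Subspace Optimization in Lagrangian Relaxation*. Preprint 2012-2. Fakultät für Mathematik, TU Chemnitz, 2012.

[7] F. Fischer and C. Helmberg. "A parallel bundle framework for asynchronous subspace optimization of nonsmooth convex functions". In: *SIAM J. Optim.* 24 (2014), pp. 795–822.

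[8] F. Iutzeler, J. Malick, and W. de Oliveira. "Asynchronous level bundle methods". In: *Math. Program.* 184 (2020), pp. 319–348.

[9] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. "Block-coordinate Frank–Wolfe optimization for structural SVMs". In: *ICML* (2013).

[10] G. Lan, S. Lee, and Y. Zhou. "Communication-efficient algorithms for decentralized and stochastic optimization". In: *Math. Program.* 180 (2020), pp. 237–284.

[11] F.-Y. Liao and Y. Zheng. *Revisiting Proximal Bundle Methods: Improved Rates under Hölder Smoothness*. arXiv:2609.15806, 2026.

[12] A. Nedić and D. P. Bertsekas. "Incremental subgradient methods for nondifferentiable optimization". In: *SIAM J. Optim.* 12 (2001), pp. 109–138.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] P. Richtárik and X. Qian. *Broximal Gradient Descent in General Norms: Convergence without Fejér Monotonicity*. arXiv:2611.24645, 2026.

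[15] R. T. Rockafellar. "Augmented Lagrangians and applications of the proximal point algorithm in convex programming". In: *Math. Oper. Res.* 1 (1976), pp. 97–116.

[16] M. V. Solodov and B. F. Svaiter. "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator". In: *Set-Valued Anal.* 7 (1999), pp. 323–345.

[17] P. Swoboda and V. Kolmogorov. "MAP inference via block-coordinate Frank–Wolfe algorithm". In: *CVPR* (2019).

[18] B. Woodworth and N. Srebro. "Tight complexity bounds for optimizing composite objectives". In: *NIPS* (2016).
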